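\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bfX}{{\boldsymbol X}}
\newcommand{\bfx}{{\boldsymbol x}}
\newcommand{\bfz}{{\boldsymbol z}}
\newcommand{\avg}{{\mathbb E}}
\newcommand{\td}{\tilde{\delta}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Lower Bound for Locally Encodable Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recovering labels from yes/no queries, each about at most $\Delta$ elements, is a data compression problem with a local encoder. A theorem of Mazumdar and Pal states that every such encoder misses Shannon's distortion-rate function by an explicit margin. We give a short proof of this theorem. We add random noise after encoding and decoding, and count the label vectors that come back unchanged. The proof works at every block length, needs no typical sequences, volume estimates or optimization, and improves the margin by a factor exponential in $\Delta$. It also avoids a step of the original argument that does not hold for general queries. In addition, we obtain the Mazumdar--Pal query bound for noisy `same cluster' queries with a one-stage decoder.
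\end{abstract}

\section{Introduction}
Consider $n$ elements with hidden labels, and an oracle that answers questions about a few elements at a time. All questions must be submitted together, and from the answers we want to reconstruct most of the labels. Mazumdar and Pal~\cite{MP} study this crowdsourcing problem as data compression. The answers form a compressed version of the label vector, and the encoder is \emph{local}: each of its output bits reads at most $\Delta$ input bits. Such encoders also appear in the work of Montanari and Mossel~\cite{MM}.

The basic question about this model is what locality costs. For lossy compression, the answer given in \cite[Theorem~6]{MP} is that the distortion exceeds Shannon's limit by a margin independent of $n$, whatever the queries and the decoder are.\footnote{Theorem and section numbers refer to the arXiv version of~\cite{MP}.} That paper has several results, and we take this general converse as its main theorem. We also treat its principal algorithmic results, which concern noisy oracles. We do not revisit exact recovery with XOR queries, for which see also~\cite{PMP}.

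The argument in~\cite{MP}, inspired by~\cite{Chandar}, double counts pairs of typical sequences and nearby codewords, and then optimizes over an extra distortion. It assumes that a few answers can always be changed by changing a few labels, which locality does not guarantee. We know of no other proof. The closest related bounds are those of Dimakis, Wainwright and Ramchandran~\cite{DWR} and of Kudekar and Urbanke~\cite{KU}, in which the \emph{decoder} is sparse and linear. For linear encoders, Wu~\cite{Wu} recently determined the optimal tradeoff, answering a question of Massey that is restated as a conjecture in~\cite{MP}. None of these results covers arbitrary local queries.

Our proof counts fixed points instead of covering the cube with balls. Freeze a random set of coordinates at random values. Given a label vector, encode it, decode it, and overwrite the frozen coordinates. The probability of getting the same vector back is an explicit function of its distortion. On the other hand, few vectors can come back, because a local encoder has few possible outputs once some of its inputs are frozen. Comparing these two facts proves the theorem.

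The individual tools are known. Deriving a converse from a Kraft-type sum is standard (see~\cite{Merhav}), and a binary symmetric test channel is used for this purpose in~\cite{KU,Wu}. Bounds on the image of a map in terms of cuts or matchings in its dependency graph appear in \cite{RG,Gadouleau}. Our comparison of vertex deletion with edge deletion is the site--bond comparison from percolation theory \cite{Hammersley,McDiarmid}. What we add is the fixed-point count that connects them. All these steps are proved below, and the proof of the converse quotes only Jensen's inequality and K\H{o}nig's matching theorem.

\section{Problem Setup and Information Theoretic View}
The entries of the label vector $\bfX=(X_1,\dots,X_n)$ are i.i.d.\ with a known prior $(p_0,\dots,p_{k-1})$, where $k\ge2$ and $p^\ast\equiv\min_i p_i>0$. When $k=2$ we write $p=p_1$. A scheme consists of $m$ nonadaptive queries, each a function of at most $\Delta\ge1$ labels, and an arbitrary decoder. Both may depend on a random seed independent of $\bfX$.

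\begin{definition}
A scheme is \emph{$(1-\delta)$-good} if the expected number of wrongly labeled elements is at most $\delta n$. If the output is a clustering, we count instead the fewest elements whose removal makes it agree with the true clustering.
\end{definition}

The expectation includes the choice of $\bfX$. Our lower bound therefore also covers schemes that meet the guarantee for every label vector.

\paragraph{Information theoretic view}
With two labels and correct binary answers, a deterministic scheme is an encoder $Q:\{0,1\}^n\to\{0,1\}^m$ together with a decoder $\Psi:\{0,1\}^m\to\{0,1\}^n$. Its rate is $R=m/n$. We write $\log$ for the binary logarithm, $H$ for the binary entropy function, and $h'(t)=\log\frac{1-t}{t}$ for the derivative of $H$. For $0<R<H(p)$, Shannon's distortion at rate $R$ is the number $\td\in(0,\frac12)$ with
\[
H(p)-H(\td)=R.
\]
For $R\ge H(p)$ Shannon's distortion is zero and there is nothing to prove.

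\paragraph{Contributions}
We prove the following.

\noindent 1. Noiseless queries and approximate recovery (Sec.~\ref{sec:noiseless}): the lower bound of \cite[Theorem~6]{MP}, for every $n$ and with a larger margin. The complete proof is in Sec.~\ref{sec:proof}.

\noindent 2. Noisy queries and approximate recovery (Sec.~\ref{sec:noisy}): the query bound of \cite[Theorem~9]{MP}, with the same queries and a simpler decoder. This part is independent of the first.

\section{Main results and techniques}
\subsection{Noiseless queries and approximate recovery}
\label{sec:noiseless}
Here $k=2$, and the queries are arbitrary Boolean functions.

\begin{theorem}\label{thm:main}
Let $0<R<H(p)$. Every $(1-\delta)$-good scheme with $m=Rn$ binary queries, each on at most $\Delta$ elements, satisfies
\begin{align}
\delta&\ge\td+\frac{R}{h'(\td)}\log\frac{1}{1-\frac12(2\td)^\Delta}\label{eq:new}\\
&\ge\td+\frac{H(p)-H(\td)}{h'(\td)\big(1+e^{\Delta h'(\td)}\big)}.\label{eq:old}
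\end{align}
\end{theorem}

The bound \eqref{eq:old} is \cite[Theorem~6]{MP}. We derive both bounds in Section~\ref{sec:proof} from a Kraft inequality for local encoders. Let $D(\bfx)$ be the Hamming distance between $\bfx$ and its reconstruction $\Psi(Q(\bfx))$. Then for every $0<t<\frac12$,
\begin{equation}\label{eq:kraft}
\sum_{\bfx\in\{0,1\}^n}t^{D(\bfx)}(1-t)^{n-D(\bfx)}\le\big(2-(2t)^\Delta\big)^m.
\end{equation}
An unrestricted encoder satisfies this with $2^m$ on the right, which gives Shannon's bound. The term $(2t)^\Delta$ is the cost of locality.

\subsection{Noisy queries and approximate recovery}
\label{sec:noisy}
Now let $k\ge2$. The `same cluster' query on a pair $\{u,v\}$ asks whether $X_u=X_v$. Its answer $Y_{u,v}$ is wrong with probability $q<\frac12$, independently of everything else, and no pair is asked twice.

We need one standard estimate. Let $0\le a<b\le1$, and let $Z$ be the average of $N$ i.i.d.\ Bernoulli variables whose mean is either $a$ or at least $b$. In either case, deciding between the two by checking whether $Z<\frac{a+b}{2}$ errs with probability at most
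\begin{equation}\label{eq:test}
\exp\big(-N(b-a)^2/(8b)\big).
\end{equation}
Indeed, by monotonicity we may assume that the mean $\mu$ is $a$ or $b$. The Chernoff bound \cite[Theorem~1]{Hoeffding} gives $\exp(-N\,\mathrm{KL}(\frac{a+b}2\|\mu))$, and the binary divergence in nats satisfies $\mathrm{KL}(x\|y)\ge(x-y)^2/(2\max\{x,y\})$.

\paragraph{Querying scheme}
Choose a set $\mathcal S$ of $s\ge3$ elements, and query every pair that meets $\mathcal S$. Call distinct elements $u,v$ \emph{similar} if $Y_{u,z}\ne Y_{v,z}$ for less than a fraction $2q(1-q)+\eta$ of the elements $z\in\mathcal S\setminus\{u,v\}$, where $\eta=p^\ast(1-2q)^2$. Every element is similar to itself. The \emph{leader} of $u$ is the first element of $1,\dots,n$ that is similar to $u$. Group the elements by their leaders.

The queries and the disagreement statistic are those of \cite[Algorithm~1]{MP}, which builds on~\cite{MS}. That algorithm first clusters $\mathcal S$ exactly and then places the other elements by majority votes, so its analysis must also control the cluster sizes in $\mathcal S$. Using leaders removes all three steps.

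\begin{theorem}\label{thm:noisy}
Let $0<\delta<1$ and $K=(q(1-q)+\eta)/\eta^2$. There is an $s=O(K\log\frac1{\delta p^\ast})$ such that, for all $n\ge s$, the scheme above is $(1-\delta)$-good. It makes at most $ns$ queries.
\end{theorem}

Since $K\ge1/p^\ast$, this implies the bound $O(nK\log\frac K\delta)$ of \cite[Theorem~9]{MP}, where $n\ge|\mathcal S|$ is also needed.

\begin{proof}
Fix $u\ne v$ and condition on $X_u,X_v$. The events $Y_{u,z}\ne Y_{v,z}$, for $z\in\mathcal S\setminus\{u,v\}$, are independent. Exactly one of the two answers is wrong with probability $a=2q(1-q)$. The correct answers differ precisely when $X_u\ne X_v$ and $X_z\in\{X_u,X_v\}$. So each event has probability $a$ if $X_u=X_v$, and otherwise has probability
\[
a+(p_{X_u}+p_{X_v})(1-2q)^2\ge a+2\eta.
\]
By \eqref{eq:test}, the similarity test misjudges whether $X_u=X_v$ with probability at most $e^{-(s-2)/(4K)}$.

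Take $r=\lceil\frac1{p^\ast}\ln\frac2\delta\rceil$ and $s=2+\lceil4K\ln\frac{2r}\delta\rceil$, so that $r\le s\le n$. Suppose that the label of $u$ occurs among the elements $1,\dots,r$, and that the tests of $u$ against these elements are correct. Then the leader of $u$ is the first element with label $X_u$. This fails with probability at most
\[
(1-p^\ast)^r+re^{-(s-2)/(4K)}\le\delta,
\]
and the elements for which it holds are grouped exactly by their labels.
\end{proof}

\begin{remark}
The companion result for AND queries, \cite[Theorem~10]{MP}, is already a direct use of \eqref{eq:test}. We recall the argument and claim no simplification. The correct answer for a pair is its common label if there is one, and $0$ otherwise. Each wrong answer has probability $a=\frac q{k-1}$, where $q<1-\frac1k$. Query the edges of a $d$-regular graph, and fix an element $u$ and a label $i\ne0$. Given $X_u$, the $d$ answers at $u$ are independent. Each equals $i$ with probability $a$ if $X_u\ne i$, and at least $a+\gamma$ if $X_u=i$, where $\gamma=p^\ast(1-\frac{qk}{k-1})$. These $k-1$ tests determine $X_u$, so $d\ge8(a+\gamma)\gamma^{-2}\ln\frac k\delta$ gives a $(1-\delta)$-good scheme with $nd/2$ queries.
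\end{remark}

\section{Proof of Theorem~\ref{thm:main} and comparison with \cite{MP}}
\label{sec:proof}
Write $\nu(G)$ for the size of a largest matching in a graph $G$. K\H{o}nig's theorem \cite[Theorem~2.1.1]{Diestel} says that if $G$ is bipartite, then some set of $\nu(G)$ vertices meets every edge.

\begin{lemma}\label{lem:range}
Let each output bit of $Q:\{0,1\}^n\to\{0,1\}^m$ read at most $\Delta$ elements. Independently for each element, with probability $\epsilon$, freeze its label at the value of a fair coin. Let $M$ be the number of values that $Q$ takes as the other labels vary. Then $\avg M\le(2-\epsilon^\Delta)^m$.
\end{lemma}

\begin{proof}
Join each query to the elements it reads, and delete the edges at frozen elements. Call the resulting bipartite graph $G$, and let $C$ be a set of $\nu(G)$ vertices meeting all its edges. A query outside $C$ reads only frozen elements and elements of $C$. So the labels and answers at the vertices of $C$ determine all the answers, and $M\le2^{\nu(G)}$.

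In $G$, the edges at an element are deleted together with probability $\epsilon$. We claim that $\avg2^\nu$ does not decrease if they are instead deleted independently, each with probability $\epsilon$. Make this change one element at a time, conditioning on the edges at all other elements. A matching uses at most one edge at the current element. Hence adding all its edges raises $\nu$ by at most one, and if it does raise $\nu$, then some single edge already does. In that case the increase has probability $1-\epsilon$ before the change and at least $1-\epsilon$ after it. This proves the claim.

Once all edges are deleted independently, the queries become isolated independently, each with probability at least $\epsilon^\Delta$. Since $\nu$ is at most the number of queries that are not isolated,
\[
\avg M\le\big(\epsilon^\Delta+2(1-\epsilon^\Delta)\big)^m=(2-\epsilon^\Delta)^m.\qedhere
\]
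\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix the seed of the scheme and a number $0<t<\frac12$. Freeze labels as in Lemma~\ref{lem:range} with $\epsilon=2t$, and let $T:\{0,1\}^n\to\{0,1\}^n$ overwrite the frozen coordinates with their frozen values. For any fixed $\bfz$, the map $T$ flips each coordinate of $\bfz$ independently with probability $t$. Therefore
\[
w(\bfx)\equiv\Pr\big[T(\Psi(Q(\bfx)))=\bfx\big]=t^{D(\bfx)}(1-t)^{n-D(\bfx)}.
\]
A fixed point $\bfx$ of $T\circ\Psi\circ Q$ agrees with the frozen values and is determined by $Q(\bfx)$. So there are at most $M$ fixed points. Taking expectations gives $\sum_{\bfx}w(\bfx)\le\avg M$, and \eqref{eq:kraft} follows from Lemma~\ref{lem:range}.

Let $P$ be the law of $\bfX$. By Jensen's inequality,
\[
nH(p)+\avg\log w(\bfX)=\avg\log\frac{w(\bfX)}{P(\bfX)}\le\log\sum_{\bfx}w(\bfx).
\]
Here $\log w(\bfx)=-nH(t)-(D(\bfx)-nt)h'(t)$, with $h'(t)>0$. Apply \eqref{eq:kraft}, average over the seed, and use $\avg D(\bfX)\le\delta n$ to get
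\begin{equation}\label{eq:general}
H(p)-H(t)-(\delta-t)h'(t)\le R\log\big(2-(2t)^\Delta\big).
\end{equation}
At $t=\td$ we have $H(p)-H(t)=R$, and this rearranges to \eqref{eq:new}.

Finally, let $u=\frac12(2t)^\Delta$. Convexity gives $t^\Delta+(1-t)^\Delta\ge2^{1-\Delta}$, so
\begin{equation}\label{eq:compare}
\log\frac1{1-u}\ge u\ge\frac1{1+(\frac{1-t}t)^\Delta}\ge\frac1{1+e^{\Delta h'(t)}}.
\end{equation}
This gives \eqref{eq:old}.
\end{proof}

\begin{remark}
The optimization in \cite[Sec.~VI]{MP} treats $h'$ as a natural logarithm, which makes \eqref{eq:old} a stronger claim. That version follows too. The ratio of logarithms in \eqref{eq:new} does not depend on the base, and \eqref{eq:compare} remains true with natural logarithms.
\end{remark}

\paragraph{Comparing the two arguments}
The double count in \cite[Sec.~VI]{MP} needs many codewords near each typical $\bfx$. To produce them, it flips a set of $j$ answers in $Q(\bfx)$ and takes a label vector within distance $\Delta j$ of $\bfx$ that gives the new answers. Such a vector need not exist. For the queries $X_i+X_{i+1}\bmod2$, $1\le i\le m$, flipping only the middle answer requires changing at least $m/2$ labels. Our proof never has to realize a prescribed answer vector, since it needs only an upper bound on how many of them occur.

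\paragraph{Comparing the two bounds}
The middle inequality in \eqref{eq:compare} loses a factor of at least $\frac12(2-2t)^\Delta$. For fixed $p$ and $R$, the margin in \eqref{eq:new} thus exceeds that in \eqref{eq:old} by a factor exponential in $\Delta$. We may also take $t=\delta$ in \eqref{eq:general}. For $0<\delta<\frac12$ this bounds the number of queries directly:
\[
m\ge\frac{n\,(H(p)-H(\delta))}{\log\big(2-(2\delta)^\Delta\big)}.
\]
This is a counterpart, for arbitrary local encoders, of the bound for sparse linear decoders in \cite[Theorem~3]{KU}.

\begin{thebibliography}{99}

\bibitem{Chandar}
V.~B. Chandar.
\newblock {\em Sparse graph codes for compression, sensing, and secrecy}.
\newblock PhD thesis, Massachusetts Institute of Technology, 2010.

\bibitem{Diestel}
R.~Diestel.
\newblock {\em Graph Theory}.
\newblock Springer, 5th edition, 2017.

\bibitem{DWR}
A.~G. Dimakis, M.~J. Wainwright, and K.~Ramchandran.
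\newblock Lower bounds on the rate-distortion function of LDGM codes.
\newblock In {\em IEEE Information Theory Workshop}, 2007. arXiv:0808.2073.

\bibitem{Gadouleau}
M.~Gadouleau.
\newblock Maximum rank and asymptotic rank of finite dynamical systems.
\newblock arXiv:1512.01448, 2015.

\bibitem{Hammersley}
J.~M. Hammersley.
\newblock Comparison of atom and bond percolation processes.
\newblock {\em Journal of Mathematical Physics}, 2:728--733, 1961.

\bibitem{Hoeffding}
W.~Hoeffding.
\newblock Probability inequalities for sums of bounded random variables.
\newblock {\em Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{KU}
S.~Kudekar and R.~Urbanke.
\newblock Lower bounds on the rate-distortion function of individual LDGM codes.
\newblock arXiv:0804.1697, 2008.

\bibitem{MP}
A.~Mazumdar and S.~Pal.
\newblock Semisupervised clustering by queries and locally encodable source coding.
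\newblock {\em IEEE Transactions on Information Theory}, 67(2):1141--1155, 2021. arXiv:1904.00507.

\bibitem{MS}
A.~Mazumdar and B.~Saha.
\newblock Clustering with noisy queries.
\newblock In {\em Advances in Neural Information Processing Systems}, 2017. arXiv:1706.07510.

\bibitem{McDiarmid}
C.~McDiarmid.
\newblock General percolation and random graphs.
\newblock {\em Advances in Applied Probability}, 13:40--60, 1981.

\bibitem{Merhav}
N.~Merhav.
\newblock Refinements and generalizations of the Shannon lower bound via extensions of the Kraft inequality.
\newblock arXiv:2512.11322, 2025.

\bibitem{MM}
A.~Montanari and E.~Mossel.
\newblock Smooth compression, Gallager bound and nonlinear sparse-graph codes.
\newblock In {\em IEEE International Symposium on Information Theory}, pages 2474--2478, 2008.

\bibitem{PMP}
J.~Pang, H.~Mahdavifar, and S.~S. Pradhan.
\newblock Coding for crowdsourced classification with XOR queries.
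\newblock In {\em IEEE Information Theory Workshop}, 2019. arXiv:1906.10637.

\bibitem{RG}
S.~Riis and M.~Gadouleau.
\newblock A dispersion theorem for communication networks based on term sets.
\newblock In {\em IEEE International Symposium on Information Theory}, 2011.

\bibitem{Wu}
Y.~Wu.
\newblock Entropy of Bernoulli measures conditioned on affine subspaces and a problem of Ancheta--Massey.
\newblock arXiv:2608.22837, 2026.

\end{thebibliography}
\end{document}
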